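\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf\Large Counting Null Steps in Proximal Bundle Methods:\\
A Short Proof under H\"older Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical proximal bundle method (PBM) speeds up on H\"older-smooth problems
without knowing the smoothness exponent $\nu$. Liao and Zheng recently proved that
it reaches accuracy $\epsilon$ in $\mathcal O(\epsilon^{-\frac{3-\nu}{1+\nu}})$
iterations for every fixed proximal parameter. Their proof solves an implicit
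recursion for an auxiliary gap, transfers the resulting rate to the model error
over dyadic windows, and bounds the initial gap by an approximate quadratic
majorant. In this work, we replace these steps with a direct count. Each null step
is charged to a piece of one convergent integral and to one telescoping logarithm.
This gives a short, self-contained proof of their theorem for all $\nu\in[0,1]$,
under the same assumptions and with the same or smaller constants. Their other two
complexity theorems, for a tuned proximal parameter and for an absolute error
test, follow from the same count.
\end{abstract}

\section{Introduction}

This work concerns the minimization of a sum of two convex functions,
\begin{equation}\label{eq:problem}
  F^\star:=\min_{x\in\R^n}F(x),\qquad F:=f+h .
\end{equation}
Here $f:\R^n\to\R$ is accessed through values and subgradients, the function
$h:\R^n\to\R\cup\{+\infty\}$ is proper and closed, and the set $X^\star$ of
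minimizers is nonempty. We assume that $f$ is H\"older smooth: for some
$\nu\in[0,1]$ and $L_\nu>0$,
\begin{equation}\label{eq:holder}
  \|g-g'\|\le L_\nu\|x-x'\|^\nu
  \qquad\text{for all } x,x'\in\R^n,\ g\in\partial f(x),\ g'\in\partial f(x').
\end{equation}
For $\nu=0$, the right-hand side is read as $L_0$.

A proximal bundle method (PBM) \cite{Lem75,Mif77} takes proximal steps on a lower
model of $F$, with a proximal parameter $\rho>0$. A trial point becomes the new
center if it realizes a fraction $\beta$ of the predicted decrease (a
\emph{descent step}). Otherwise, only the model changes (a \emph{null step}). We
call the iterations spent at one center a \emph{cycle}.

Liao and Zheng \cite[Theorem~1]{LZ26} showed that this method finds an
$\epsilon$-optimal point in $\mathcal O(\epsilon^{-\frac{3-\nu}{1+\nu}})$
iterations, with explicit dependence on all parameters. Counting the cycles is
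routine, and the difficulty lies in bounding their length. Put
$r=\frac{1-\nu}{1+\nu}$. Within a cycle, the model error $e_j$ at the trial point
and the gap $\delta_j$ between the true and model proximal values satisfy
\begin{equation}\label{eq:intro}
  0\le\delta_j\le e_j,\qquad e_j^{1+r}\le K(\delta_{j-1}-\delta_j)
\end{equation}
for a constant $K$. The cycle is over once $e_j$ falls to a certain threshold
$\tau$. The proof in \cite{LZ26} first eliminates $e_j$ from \eqref{eq:intro} and
derives a rate for $\delta_j$. It then recovers a rate for the best $e_j$ in each
window $t<j\le2t$, and finally inverts that rate. The theorem itself needs only
the stopping time, so it is natural to ask: \emph{can the null steps be counted
without proving either rate?}

\subsection{Our contributions}

We show that they can. For $\nu<1$, the argument rests on two observations; see
Table~\ref{tab:proofs}.

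First, we keep the threshold inside the recursion. Until the cycle ends, $e_j$
dominates both $\delta_j$ and $\tau$, so
$\delta_{j-1}-\delta_j\ge\sigma(\delta_j)$ for $\sigma(u)=\max\{u,\tau\}^{1+r}/K$.
Because of the truncation, $1/\sigma$ is integrable on all of $[0,\infty)$. The
inequality $1\le q+\log(1/q)$ then bounds the number of such steps by
\[
  \int_0^\infty\frac{du}{\sigma(u)}+\log\frac{\sigma(\delta_0)}{\sigma(0)} .
\]
Second, $\delta_0$ appears here only in an additive logarithm, so a crude bound
on it is enough. Strong convexity of the first subproblem supplies one at no
extra cost.

These observations give Proposition~\ref{prop:count}. Our main result,
Theorem~\ref{thm:main}, follows from it by the standard count of descent steps.
It is \cite[Theorem~1]{LZ26} in full, with the term $3+4\log\frac1{1-\beta}$
lowered to $2+2\log\frac1{1-\beta}$. We also deduce
\cite[Theorems~2 and~3]{LZ26}. The rates are due to Liao and Zheng, and our
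contribution is the shorter route to them. No result from the bundle literature
is used without proof.

\begin{table}[t]
\centering\small
\caption{The steps from \eqref{eq:intro} to the length of a cycle when
$\nu\in[0,1)$.}\label{tab:proofs}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Step & Liao and Zheng \cite{LZ26} & This work\\
\midrule
Rate for $\delta_j$ & Lemmas 4--5, Corollary 1, Appendix A & not needed\\
Rate for $e_j$ over dyadic windows & Corollary 2 & not needed\\
Number of iterations & Proposition 3 (invert the rate) & sum \eqref{eq:charge}\\
Initial gap $\delta_0$ & Lemma 7, Appendix C & strong convexity\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

Kiwiel \cite{Kiw00} proved the $\mathcal O(\epsilon^{-3})$ bound for the
classical PBM on Lipschitz problems. D\'iaz and Grimmer \cite{DG23} treated
Lipschitz and smooth objectives with $h\equiv0$, with and without growth
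conditions. Our count of descent steps is the one used in \cite{DG23,LZ26}, and
it rests on the argument of \cite[Lemma~7.12]{Rus06}.

Liang and Monteiro \cite{LM21,LM24} analyzed variants in which a cycle is stopped
by a test on the accuracy of the proximal subproblem. Liang and Chen
\cite[Lemmas~3.1 and~3.2]{LC24} derived H\"older inequalities of the form
\eqref{eq:intro} for the full cutting-plane model, and \cite{LZ26} proved them
for the general models considered here. Lin and Zhang \cite{LinZ26} study
piecewise smooth objectives and give an accelerated PBM for H\"older-smooth
problems with quadratic growth. Their H\"older bounds concern a different
algorithm. We know of no earlier proof of Theorem~\ref{thm:main} other than that
of \cite{LZ26}.

Bounding a hitting time by the integral of the reciprocal progress is an old
device; see Karp, Upfal, and Wigderson \cite{KUW88} and the variable drift
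theorem in \cite{Len17}. There the progress is measured at the start of a step,
whereas in \eqref{eq:intro} it is measured at the end. Attouch and Bolte
\cite{AB09} handle such implicit recursions by a case distinction. The idea of
adding a logarithm to an inverse-power potential is taken from
\cite[Appendix~A]{LZ26}. We use it in a one-line form that holds for any positive
nondecreasing $\sigma$, and this is what allows the truncation at $\tau$.

\subsection{Paper outline}

Section~\ref{sec:prelim} states the algorithm. Section~\ref{sec:cycle} bounds the
length of a cycle, and Section~\ref{sec:classical} proves the main theorem.
Section~\ref{sec:absolute} treats the absolute error test, and
Section~\ref{sec:conclusion} closes with a summary.

\section{Preliminaries}\label{sec:prelim}

\subsection{H\"older smoothness}

Integrating \eqref{eq:holder} along the segment from $z$ to $x$ gives the usual
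bound \cite{Nes15}
\begin{equation}\label{eq:upper}
  f(x)\le f(z)+\langle g,x-z\rangle+\frac{L_\nu}{1+\nu}\|x-z\|^{1+\nu},
  \qquad g\in\partial f(z).
\end{equation}
We write $\log_+t:=\log\max\{1,t\}$ and
\begin{equation}\label{eq:constants}
  r:=\frac{1-\nu}{1+\nu},\qquad
  K:=\frac2\rho\Big(\frac{L_\nu}{1+\nu}\Big)^{\frac2{1+\nu}}
  \le\frac2\rho L_\nu^{\frac2{1+\nu}} .
\end{equation}
Thus $1+r=\frac2{1+\nu}$. For $\nu=1$, we have $r=0$ and $K=L_1/\rho$.

\subsection{The classical proximal bundle method}

A cycle with center $y\in\dom F$ starts from $z_0=y$. At iteration
$j=0,1,\dots$, it chooses a convex model $f_j:\R^n\to\R$, sets $F_j:=f_j+h$, and
computes
\[
  z_{j+1}=\argmin_x\Big\{F_j(x)+\frac\rho2\|x-y\|^2\Big\}.
\]
The models are arbitrary, subject to the conditions of
\cite[Assumption~1]{LZ26}.

\begin{assumption}\label{as:model}
Each model has the following properties.
\begin{enumerate}
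\item[(a)] \textbf{Minorant.} $f_j\le f$.
\item[(b)] \textbf{New cut.} $f_j\ge f(z_j)+\langle g_j,\cdot-z_j\rangle$ for some
$g_j\in\partial f(z_j)$.
\item[(c)] \textbf{Aggregate cut.} If $j\ge1$, then
$f_j\ge f_{j-1}(z_j)+\langle a_j,\cdot-z_j\rangle$ for some
$a_j\in\partial f_{j-1}(z_j)$ and $b_j\in\partial h(z_j)$ with
$a_j+b_j=\rho(y-z_j)$.
\end{enumerate}
\end{assumption}

The classical PBM fixes $y_0\in\dom F$, $\rho>0$, and $\beta\in(0,1)$. For
$k=0,1,\dots$, it runs a cycle with center $y=y_k$ until the descent test
\begin{equation}\label{eq:test}
  F(y_k)-F(z_{j+1})\ge\beta\big(F(y_k)-F_j(z_{j+1})\big)
\end{equation}
holds, and then sets $y_{k+1}=z_{j+1}$. We write $\Phi_k:=F(y_k)-F^\star$. The
complexity $T_{\rm total}$ is the number of iterations, over all cycles, needed
to produce a center with $\Phi_k\le\epsilon$. Condition \eqref{eq:holder} and
Assumption~\ref{as:model} are in force throughout.

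\section{Counting bundle iterations under H\"older smoothness}\label{sec:cycle}

In this section, we fix a center $y$ and let its cycle run with no stopping test.

\subsection{Basic inequalities in a cycle}

Let $P:=F+\frac\rho2\|\cdot-y\|^2$ and $P_j:=F_j+\frac\rho2\|\cdot-y\|^2$, with
minimum values $P^\star$ and $m_j=P_j(z_{j+1})$. The proximal gap, the value gap,
and the model error are
\[
  \Delta:=F(y)-P^\star,\qquad \delta_j:=P^\star-m_j,\qquad
  e_j:=P(z_{j+1})-m_j=f(z_{j+1})-f_j(z_{j+1}).
\]
Since $P_j\le P$ and $P^\star$ is the minimum of $P$, we have $\Delta\ge0$ and
$0\le\delta_j\le e_j$.

\begin{lemma}\label{lem:basic}
We have $e_j^{1+r}\le K(\delta_{j-1}-\delta_j)$ for $j\ge1$, and
$e_0^{1+r}\le K(\Delta+\delta_0)$.
\end{lemma}

\begin{proof}
The new cut and \eqref{eq:upper} give
$e_j\le\frac{L_\nu}{1+\nu}\|z_{j+1}-z_j\|^{1+\nu}$, that is,
\[
  e_j^{1+r}\le K\cdot\frac\rho2\|z_{j+1}-z_j\|^2 .
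\]
For $j\ge1$, add the subgradient inequality for $b_j$ to the aggregate cut. This
gives $F_j\ge F_{j-1}(z_j)+\rho\langle y-z_j,\cdot-z_j\rangle$, or equivalently
$P_j\ge m_{j-1}+\frac\rho2\|\cdot-z_j\|^2$. At $z_{j+1}$, we get
$\frac\rho2\|z_{j+1}-z_j\|^2\le m_j-m_{j-1}=\delta_{j-1}-\delta_j$. For $j=0$,
strong convexity of $P_0$ gives
$\frac\rho2\|z_1-y\|^2\le P_0(y)-m_0\le F(y)-m_0=\Delta+\delta_0$.
\end{proof}

\subsection{The length of a cycle}

\begin{proposition}[Inner-loop complexity]\label{prop:count}
For $\tau>0$, let $T(\tau):=1+\inf\{j\ge0: e_j\le\tau\}$ be the number of
iterations needed to bring the model error down to $\tau$. Then
\[
  T(\tau)\le
  \begin{cases}
    \displaystyle 2+2\log_+\frac\Delta\tau+\frac{4K}{(1-\nu)\tau^r},
      &\text{if }\nu\in[0,1),\\[2.5ex]
    \displaystyle 2+\left\lceil\frac{\log_+(K^2\Delta/\tau)}{\log(1+1/K)}\right\rceil,
      &\text{if }\nu=1.
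  \end{cases}
\]
\end{proposition}

\begin{proof}
Suppose that $J\ge1$ and $e_1,\dots,e_J>\tau$. It suffices to show that $J+2$ is
at most the stated bound. Indeed, $T(\tau)$ is then finite, and either
$T(\tau)\le2$ or we may take $J=T(\tau)-2$.

\smallskip
\textbf{Case 1:} $\nu\in[0,1)$. Let $\sigma(u):=\max\{u,\tau\}^{1+r}/K$. For
$1\le j\le J$, we have $e_j\ge\max\{\delta_j,\tau\}$, so Lemma~\ref{lem:basic}
gives $\sigma(\delta_j)\le\delta_{j-1}-\delta_j$. Since $1\le q+\log(1/q)$ for
$q>0$, and $\sigma$ is nondecreasing,
\begin{equation}\label{eq:charge}
  1\le\frac{\sigma(\delta_j)}{\sigma(\delta_{j-1})}
      +\log\frac{\sigma(\delta_{j-1})}{\sigma(\delta_j)}
   \le\int_{\delta_j}^{\delta_{j-1}}\frac{du}{\sigma(u)}
      +\log\frac{\sigma(\delta_{j-1})}{\sigma(\delta_j)} .
\end{equation}
Summing over $j=1,\dots,J$ yields
\begin{equation}\label{eq:sum}
  J\le\int_0^\infty\frac{du}{\sigma(u)}+\log\frac{\sigma(\delta_0)}{\sigma(0)}
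   =(1+r)\Big(\frac K{r\tau^r}+\log_+\frac{\delta_0}\tau\Big).
\end{equation}
If $\delta_0\le\Delta$, the last logarithm is at most $\log_+(\Delta/\tau)$.
Otherwise, Lemma~\ref{lem:basic} gives $\delta_0^{1+r}\le e_0^{1+r}\le2K\delta_0$,
and that logarithm is at most $\frac1r\log_+(2K/\tau^r)\le K/(r\tau^r)$. In both
cases, the claim follows from $1+r\le2$ and $\frac{1+r}r=\frac2{1-\nu}$.

\smallskip
\textbf{Case 2:} $\nu=1$. Let $t:=\rho/(\rho+L_1)$ and $x:=(1-t)y+tz_1$. By
\eqref{eq:upper}, the cut at $z_0=y$, and convexity of $F_0$,
\[
  P^\star\le F_0(x)+\frac{\rho+L_1}2\|x-y\|^2
  \le(1-t)F(y)+t\Big(F_0(z_1)+\frac\rho2\|z_1-y\|^2\Big)=(1-t)F(y)+tm_0 .
\]
This says $t\delta_0\le(1-t)\Delta$, that is, $\delta_0\le K\Delta$. By
Lemma~\ref{lem:basic}, $\delta_j\le e_j\le K(\delta_{j-1}-\delta_j)$, so
$\delta_j\le\delta_{j-1}/(1+1/K)$. Hence
$\tau<e_J\le K\delta_{J-1}\le K^2\Delta(1+1/K)^{-(J-1)}$. The integer $J-1$ is
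therefore strictly less than $\log(K^2\Delta/\tau)/\log(1+1/K)$, which proves the
claim.
\end{proof}

\section{Complexity of the classical proximal bundle method}\label{sec:classical}

\subsection{The descent steps}

Let $\Delta_k$ be the proximal gap at the center $y_k$. As in \cite{LZ26}, we
assume in this section that some $D\in(0,\infty)$ satisfies
\begin{equation}\label{eq:D}
  \dist(x,X^\star)\le D\qquad\text{whenever } F(x)\le F(y_0).
\end{equation}
The next lemma collects the standard facts about descent steps.

\begin{lemma}[Outer-loop complexity]\label{lem:outer}
If $\Phi_k>0$, then cycle $k$ ends within $T((1-\beta)\Delta_k)$ iterations, and
\begin{equation}\label{eq:descent}
  \Phi_{k+1}\le\Phi_k-\beta\Delta_k,\qquad
  \Delta_k\ge\frac{\Phi_k}2\min\Big\{1,\frac{\Phi_k}{\rho D^2}\Big\}.
\end{equation}
For $\epsilon>0$, the first index $N$ with $\Phi_N\le\epsilon$ satisfies
\[
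  N\le T_{\rm outer}:=\left\lceil\frac{2\rho D^2}{\beta\epsilon}\right\rceil
  +\left\lceil\frac{\log_+\big(\Phi_0/(\rho D^2)\big)}
                   {\log\big(1/(1-\beta/2)\big)}\right\rceil .
\]
\end{lemma}

\begin{proof}
The predicted decrease $v_j:=F(y_k)-F_j(z_{j+1})$ satisfies
$v_j\ge F(y_k)-m_j\ge\Delta_k$, and \eqref{eq:test} is equivalent to
$e_j\le(1-\beta)v_j$. So the test holds whenever $e_j\le(1-\beta)\Delta_k$, and
passing it lowers $F$ by at least $\beta\Delta_k\ge0$. In particular,
\eqref{eq:D} applies to every center. Let $x^\star$ be the minimizer closest to
$y_k$, and let $t:=\min\{1,\Phi_k/(\rho D^2)\}$. Evaluating $P$ at
$(1-t)y_k+tx^\star$ and using convexity gives
$\Delta_k\ge t\Phi_k-\frac\rho2t^2D^2\ge t\Phi_k/2>0$. Thus the cycle ends, by
Proposition~\ref{prop:count}, and \eqref{eq:descent} holds.

While $\Phi_k>\rho D^2$, \eqref{eq:descent} gives
$\Phi_{k+1}\le(1-\beta/2)\Phi_k$. The second term of $T_{\rm outer}$ bounds the
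number of these cycles. Afterwards, as long as $\Phi_{k+1}>0$, we have
$\frac1{\Phi_{k+1}}-\frac1{\Phi_k}\ge\frac{\Phi_k-\Phi_{k+1}}{\Phi_k^2}
\ge\frac\beta{2\rho D^2}$. Hence $\lceil2\rho D^2/(\beta\epsilon)\rceil$ further
cycles suffice.
\end{proof}

\subsection{Overall complexity for H\"older-smooth functions}

\begin{theorem}[Overall complexity; cf.\ {\cite[Theorem~1]{LZ26}}]\label{thm:main}
Suppose that \eqref{eq:holder}, \eqref{eq:D}, and Assumption~\ref{as:model} hold.
For any $\rho>0$, $\beta\in(0,1)$, and $\epsilon\in(0,\Phi_0)$, the classical PBM
satisfies the following bounds.
\begin{itemize}
\item If $\nu=1$, then
\[
  T_{\rm total}\le T_{\rm outer}\left[2+\left\lceil
  \frac{\log_+\Big(\frac{L_1^2}{(1-\beta)\rho^2}\Big)}{\log(1+\rho/L_1)}
  \right\rceil\right].
\]
\item If $\nu\in[0,1)$, then
\[
  T_{\rm total}\le T_{\rm outer}\left[2+2\log\frac1{1-\beta}
  +\frac8{1-\nu}\,\frac{L_\nu^{\frac2{1+\nu}}}{\rho(1-\beta)^{\frac{1-\nu}{1+\nu}}}
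  \left(\frac{2\max\{\rho D^2,\epsilon\}}{\epsilon^2}\right)^{\frac{1-\nu}{1+\nu}}
  \right].
\]
\end{itemize}
In particular, $T_{\rm total}=\mathcal O(\epsilon^{-\frac{3-\nu}{1+\nu}})$ for
fixed $\rho$, $\beta$, and $\nu\in[0,1]$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:outer}, there are $N\le T_{\rm outer}$ cycles to count, and
each has $\Delta_k\ge\epsilon^2/(2\max\{\rho D^2,\epsilon\})$. Apply
Proposition~\ref{prop:count} to each of them with $\tau=(1-\beta)\Delta_k$, so
that $\Delta_k/\tau=1/(1-\beta)$, and substitute \eqref{eq:constants}.
\end{proof}

This completes the proof of the main theorem. When $\rho$ is proportional to
$\epsilon$, it is better to add up the cycle lengths than to multiply by the
largest one. We do this with the geometric sum used in \cite{LZ26}.

\begin{theorem}[Tuned proximal parameter; cf.\ {\cite[Theorem~2]{LZ26}}]
\label{thm:tuned}
In the setting of Theorem~\ref{thm:main}, let $\nu\in[0,1)$ and
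$\rho=c\epsilon/D^2$ for a fixed $c>0$. Put $a:=2\max\{1,c\}$. Then
\[
  T_{\rm total}\le\Big(2+2\log\frac1{1-\beta}\Big)T_{\rm outer}
  +\frac{8a^{1+r}}{(1-\nu)rc}\cdot
  \frac{L_\nu^{\frac2{1+\nu}}D^2}
       {\beta(1-\beta)^{\frac{1-\nu}{1+\nu}}\epsilon^{\frac2{1+\nu}}}.
\]
As $\epsilon\downarrow0$, we have $T_{\rm outer}=\mathcal O(\log(1/\epsilon))$,
so the second term dominates.
\end{theorem}

\begin{proof}
For $k<N$, \eqref{eq:descent} gives $\Delta_k\ge\Phi_k/a$ and
$\Phi_{k+1}\le\gamma\Phi_k$, where $\gamma:=1-\beta/a$. Thus
$\epsilon<\Phi_{N-1}\le\gamma^{N-1-k}a\Delta_k$. Since $1-\gamma^r\ge r(1-\gamma)$
by concavity,
\[
  \sum_{k=0}^{N-1}\Delta_k^{-r}\le\frac{(a/\epsilon)^r}{1-\gamma^r}
  \le\frac{a^{1+r}}{r\beta\epsilon^r}.
\]
Now sum the bound of Proposition~\ref{prop:count} with $\tau=(1-\beta)\Delta_k$
over $k<N$, and use $K\le2L_\nu^{1+r}D^2/(c\epsilon)$.
\end{proof}

\subsection{Comparison with existing proofs}

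The new part of the argument is Case~1 of Proposition~\ref{prop:count}, together
with its use of the $j=0$ inequality in Lemma~\ref{lem:basic}. It replaces all
the results in the middle column of Table~\ref{tab:proofs}. The $j\ge1$
inequality in Lemma~\ref{lem:basic} is that of \cite{LZ26}. Case~2 is their
argument for the smooth case, which becomes short once the initial gap has to be
estimated sharply only for $\nu=1$.

Two other ways of counting null steps are known, and each loses part of
Theorem~\ref{thm:main}. One freezes the contraction factor in \eqref{eq:intro} at
its value for $\delta_j=\tau$, as in \cite[Proposition~3.3]{LC24}. This gives
about $(1+K\tau^{-r})\log(\delta_0/\tau)$ steps, so the logarithm multiplies the
main term, whereas in \eqref{eq:sum} it is added to it. The other derives the
recursion from the failure of the descent test, as in \cite{DG23}. For $\nu=0$,
this gives the factor $(1-\beta)^{-2}$ in place of $(1-\beta)^{-1}$. Using
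$e_j\ge\delta_j$ and $e_j>\tau$ together avoids both losses.

\begin{remark}[Convergence rates within a cycle]
The inner-loop rates were not needed above, but they follow from \eqref{eq:sum}.
Let $\nu<1$ and $E_J:=\min_{1\le j\le J}e_j$. The sequence $\delta_j$ is
nonincreasing, so $\delta_J\le E_J$. If $E_J>0$, let $\tau\uparrow E_J$ in
\eqref{eq:sum}. One of its two terms must be at least $J/2$, and hence
\[
  \delta_J\le E_J\le\max\Big\{\delta_0\exp(-J/4),\
  \Big(\frac{4K}{(1-\nu)J}\Big)^{\frac{1+\nu}{1-\nu}}\Big\}.
\]
This is the order obtained in \cite[Corollaries~1 and~2]{LZ26}.
\end{remark}

\section{The variant with an absolute error test}\label{sec:absolute}

Liao and Zheng also study the method in which \eqref{eq:test} is replaced by the
test $e_j\le\epsilon/2$. Each cycle then has length exactly $T(\epsilon/2)$, so
Proposition~\ref{prop:count} applies as it stands. The outer argument below
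follows theirs and does not require \eqref{eq:D}.

\begin{theorem}[Absolute error test; cf.\ {\cite[Theorem~3]{LZ26}}]
\label{thm:absolute}
Let $\rho>0$ and $\epsilon\in(0,\Phi_0)$. Put $d_0:=\dist(y_0,X^\star)$,
$R_0:=\Phi_0/(\rho d_0^2)$, and $M:=\lceil\rho d_0^2/\epsilon\rceil$. With the
test $e_j\le\epsilon/2$, we have
\[
  T_{\rm total}\le M\times
  \begin{cases}
    \displaystyle 3+\frac{2\log_+(L_1/\rho)+\log(3+2R_0)}{\log(1+\rho/L_1)},
      &\text{if }\nu=1,\\[2.5ex]
    \displaystyle 2+2\log(3+2R_0)
      +\frac8{1-\nu}\Big(\frac2{1+\nu}\Big)^{\frac{1-\nu}{1+\nu}}
       \frac{L_\nu^{\frac2{1+\nu}}}{\rho\,\epsilon^{\frac{1-\nu}{1+\nu}}},
      &\text{if }\nu\in[0,1).
  \end{cases}
\]
\end{theorem}

\begin{proof}
Let $x^\star$ be the minimizer closest to $y_0$, and suppose that cycle $k$ ends
at iteration $j$. Then $m_j\ge F_j(y_{k+1})\ge F(y_{k+1})-\epsilon/2$, and strong
convexity of $P_j$ gives
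\[
  F^\star+\frac\rho2\|x^\star-y_k\|^2\ge P_j(x^\star)
  \ge F(y_{k+1})-\frac\epsilon2+\frac\rho2\|x^\star-y_{k+1}\|^2 .
\]
Summing over $k<M$ yields
$\sum_{k=1}^M\Phi_k\le\frac12(\rho d_0^2+M\epsilon)\le M\epsilon$, so $M$ cycles
suffice. Since $\Delta_k\le\Phi_k$, Jensen's inequality also gives
\[
  \frac1M\sum_{k=0}^{M-1}\log_+\frac{2\Delta_k}\epsilon
  \le\frac1M\sum_{k=0}^{M-1}\log\Big(1+\frac{2\Phi_k}\epsilon\Big)
  \le\log\Big(3+\frac{2\Phi_0}{M\epsilon}\Big)\le\log(3+2R_0).
\]
Sum the bound of Proposition~\ref{prop:count} with $\tau=\epsilon/2$ over $k<M$.
For $\nu=1$, use $\lceil s\rceil\le s+1$ and
$\log_+(K^2s)\le2\log_+K+\log_+s$. For $\nu<1$, use
$K\le2L_\nu^{1+r}/(\rho(1+\nu)^r)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have given a short proof of the Liao--Zheng complexity bounds for proximal
bundle methods under H\"older smoothness. Once the stopping threshold is kept in
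the one-step inequality, a cycle can be counted by summing \eqref{eq:charge},
without first deriving any convergence rate. That inequality uses only the
positivity and monotonicity of $\sigma$, so it may also be useful for moduli of
smoothness that are not powers.

\end{document}
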